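# ADAPTIVE ATTAINMENT OF THE CRAMÉR–RAO BOUND IN LINEAR MODELS UNDER SHARP LEVERAGE CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Weighted composite quantile regression aims at the efficiency of an oracle who knows the error density. We ask when any estimator can reach that goal. We consider linear models with an intercept, an arbitrary fixed design, and independent errors from a fixed density with finite Fisher information. For non-normal errors with a finite fourth moment, the Cramér–Rao bound is attainable for all slope contrasts, uniformly in the coefficients, if and only if the largest leverage $h$ tends to zero. This is Huber's condition for the asymptotic normality of least squares, and in balanced designs it reads $p/n\to0$. Under it, one estimator attains the bound without knowing the density. Without it, no estimator does, even if the density is known. Given $p/n\to0$, we also find the exact condition for a single contrast. With no moment assumption, $h\log n\to0$ is sufficient, and the logarithm cannot be replaced by a factor of smaller order. Combined with any consistent variable selector, the estimators have a fully efficient oracle property whenever the true submodel meets these conditions.

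*Key words and phrases:* Adaptive estimation, bias correction, composite quantile regression, high dimensionality, leverage, oracle property.

## 1. Introduction

When the number of parameters is fixed, ignorance of the error density costs nothing asymptotically in estimating a center of symmetry (Beran (1974), Stone (1975)) or regression slopes (Bickel (1982), Newey (1988)). Several authors have pursued this efficiency in larger models by combining quantile regressions, among them Zou and Yuan (2008) and Bradic, Fan, and Wang (2011). Jiang, Jiang, and Song (2012) introduced weighted composite quantile regression (WCQR) for nonlinear models, with data-driven weights of either sign. For $p$ parameters and $n$ observations, they obtained an oracle property under $p^3/n\to0$, with a variance that approaches the Cramér–Rao bound as the number of quantiles grows. They expected that the dimension condition could be weakened considerably. This raises the question of how large a model can be before the bound is out of reach for every method.

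For least squares the analogous question has a complete answer. Huber (1973) showed that, for non-normal errors with finite variance, all least squares contrasts are asymptotically normal exactly when the largest leverage $h$ tends to zero. Results for other loss functions require more. Huber assumed $hp^2\to0$, and Yohai and Maronna (1979) assumed $hp^{3/2}\to0$; see also Portnoy (1985) and He and Shao (2000). Mammen (1989) reached $hn^{1/3}(\log n)^{2/3}\to0$, with a bias that need not vanish. The bias is a real obstruction: in Section 4.1, maximum likelihood with known density fails as soon as $p$ is of order $\sqrt n$. Bias corrections of fixed order, developed for related problems by Hahn and Newey (2004), Dhaene and Jochmans (2015), and Koltchinskii (2022), leave a polynomial gap between $p$ and $n$.

When $p/n$ has a positive limit, M-estimators under Gaussian designs generally miss the Cramér–Rao bound (Bean et al. (2013), Donoho and Montanari (2016)). In that regime Lei, Bickel, and El Karoui (2018) proved, for a class of fixed designs, that coordinates are asymptotically normal about their expectations. Recent work on unknown error laws treats optimal convex losses (Feng et al. (2024)), general rank scores (Tu et al. (2026)), and near-optimal rates under shape constraints (Compton and Schramm (2026)). To our knowledge, no earlier result gives the Cramér–Rao variance under Huber's least squares condition.

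We study the model
$$y_j=\beta_0+\mathbf x_j'\boldsymbol\beta+\varepsilon_j,\qquad j=1,\dots,n. \tag{1.1}$$
The design is nonrandom and may change arbitrarily with $n$. Including the intercept, it has full column rank $p\ge2$. The errors are independent with a density $g$ that does not depend on $n$ and need not be symmetric. Dots denote derivatives. The score is $\ell=-\dot g/g$, and the Fisher information $I_g=E\ell^2(\varepsilon)$ is finite.

Let $V$ be the column space of the design, $\mathbf H$ the projection onto $V$, $h_j=H_{jj}$, and $h=\max_jh_j$. Write $\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon$ with $\boldsymbol\mu\in V$. After scaling, every nonzero linear function of the slopes is a *contrast*
$$\theta=\mathbf a'\boldsymbol\mu,\qquad \mathbf a\in V,\quad\|\mathbf a\|=1,\quad\textstyle\sum_ja_j=0 .$$
Its least squares estimator is $\mathbf a'\mathbf y$, and its Cramér–Rao bound is $1/I_g$. We call a possibly randomized estimator *efficient at $g$* if
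$$\hat\theta-\theta\xrightarrow{\mathcal D}\mathcal N(0,1/I_g)\quad\text{along every sequence }\boldsymbol\mu\in V .$$
The quantity that decides whether this is possible is the mean leverage seen by the contrast,
$$\kappa=\sum_{j=1}^na_j^2h_j .$$

We prove three things.

1. If $\kappa\to0$ and $p/n\to0$, one estimator is efficient at every $g$ with a finite fourth moment (Theorem 1).
2. If $\kappa\not\to0$, no estimator is efficient at any non-normal $g$, even when $g$ is known (Theorem 2).
3. If $h\log n\to0$, one estimator is efficient at every $g$, however heavy its tails. The order of the logarithm is sharp (Theorems 3 and 4).

Our estimators keep the weighting rule of WCQR, but center each observation's score separately. The difficulty is that the bias can be of order $\sqrt n\,h$, with $h\to0$ arbitrarily slowly. Removing it calls for root-$n$ knowledge of the error law, whereas the residuals are blurred by amounts of order $\sqrt h$. We arrange for the bias to depend on the error law only through a bounded band of frequencies. On that band, the blurring can be undone by a contraction.

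Section 2 defines the estimators and states the results. Section 3 discusses computation, and Section 4 gives two examples. The conditions and proofs are collected in the Appendix.

## 2. Oracle Efficiency Based on Recentered Composite Scores

Let $\mathbf f$ be a vector of score functions, and put $\boldsymbol\Omega=\mathrm{Var}\,\mathbf f(\varepsilon)$ and $\boldsymbol\gamma=E\{\mathbf f(\varepsilon)\ell(\varepsilon)\}$. The best linear combination of the scores has weights proportional to $\boldsymbol\Omega^{-1}\boldsymbol\gamma$. For quantile scores, these are the optimal weights of Jiang, Jiang, and Song (2012). We apply the same rule to sinusoids, which are signed mixtures of quantile scores. Their efficiency in fixed dimension is familiar from Feuerverger and McDunnough (1981).

Given a sequence $\delta\to0$ with $\delta\ge1/n$, put
$$K=\lfloor\log(1/\delta)\rfloor,\qquad t_l=l/K,\qquad \mathbf f(x)=(\cos t_lx,\ \sin t_lx)_{l=1}^{K^2}.$$
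Each of the two constructions below supplies four ingredients:

- a preliminary estimator $\tilde\theta$;
- residuals $r_j$, for $j$ in a nonrandom set $\mathcal J$ of size $N$;
- nonrandom coefficients $b_j$ that vanish off $\mathcal J$ and sum to zero;
- estimators $\hat m_j(t)$ of $Ee^{\mathrm itr_j}$.

Set
$$Z(t)=\sum_{j\in\mathcal J}b_j\{e^{\mathrm itr_j}-\hat m_j(t)\},\qquad \mathbf Z=(\mathrm{Re}\,Z(t_l),\ \mathrm{Im}\,Z(t_l))_{l=1}^{K^2}.$$
Let $\hat{\boldsymbol\Omega}$ be the empirical covariance matrix of the $\mathbf f(r_j)$, and let $\hat{\boldsymbol\gamma}$ be the average of the $\dot{\mathbf f}(r_j)$. The estimator is
$$\hat\theta=\tilde\theta+\hat{\boldsymbol\omega}'\mathbf Z/\hat I,\qquad \hat{\boldsymbol\omega}=(\hat{\boldsymbol\Omega}+K^{-1}\mathbf I)^{-1}\hat{\boldsymbol\gamma},\qquad \hat I=\hat{\boldsymbol\omega}'\hat{\boldsymbol\gamma}, \tag{2.1}$$
with $\hat\theta=\tilde\theta$ if $\hat I=0$. All definitions are meant for large $n$. Throughout, $\phi(t)=Ee^{\mathrm it\varepsilon}$ and $S=\lceil\log n\rceil$.

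### 2.1. Errors with a finite fourth moment

Take any $\delta\to0$ with $\delta\ge\kappa+p/n$. Let $\mathcal J=\{j:h_j\le\sqrt\delta\}$ and $\tilde\theta=\mathbf a'\mathbf y$. For $j\in\mathcal J$, put $b_j=a_j-N^{-1}\sum_{k\in\mathcal J}a_k$, and use the leave-one-out residual
$$r_j=\frac{y_j-(\mathbf{Hy})_j}{1-h_j}=\varepsilon_j+\sum_kc_{jk}\varepsilon_k,$$
where $c_{jj}=0$ and $c_{jk}=-H_{jk}/(1-h_j)$ for $k\neq j$.

For a function $\psi$, write $\Pi_j\psi(t)=\prod_k\psi(c_{jk}t)$, and let $\bar\Pi\psi$ be the average of $\Pi_j\psi$ over $\mathcal J$. Then $Ee^{\mathrm itr_j}=\phi(t)\Pi_j\phi(t)$. Starting from $\phi_0\equiv1$, iterate
$$\phi_{s+1}=\mathcal P\big[\hat M+\phi_s\,(1-\bar\Pi\phi_s)\big],\qquad \hat M(t)=\frac1N\sum_{j\in\mathcal J}(e^{\mathrm itr_j}-\mathrm itr_j), \tag{2.2}$$
where $\mathcal P$ projects a complex number onto the closed unit disc. Finally, set $\hat m_j=\phi_S\,\Pi_j\phi_S$.

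The recursion is in the spirit of indirect inference (Gouriéroux, Monfort, and Renault (1993)) and iterated bias correction (Kuk (1995)). We analyze it with a version of the Fourier metric of Gabetta, Toscani, and Wennberg (1995).

**Theorem 1** (Efficiency). *Suppose that $p/n\to0$ and $\kappa\to0$. For every $g$ with $I_g<\infty$ and $E\varepsilon^4<\infty$, the estimator (2.1)–(2.2) satisfies, uniformly in $\boldsymbol\mu$,*
$$\hat\theta-\theta=\frac1{I_g}\sum_{j=1}^na_j\ell(\varepsilon_j)+o_p(1)\xrightarrow{\mathcal D}\mathcal N(0,1/I_g),\qquad \hat I\xrightarrow{P}I_g. \tag{2.3}$$

In particular, $\hat\theta\pm1.96\,\hat I^{-1/2}$ is an asymptotic 95% confidence interval. The converse needs neither moments nor a restriction on $p/n$.

**Theorem 2** (Necessity). *Let $g$ be a known non-normal density with $I_g<\infty$.*

(i) *There is a constant $c_g>0$ such that, for every $n$, design, contrast, and estimator,*
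$$\sup_{\boldsymbol\mu\in V}E(\hat\theta-\theta)^2\ge 1/I_g+c_g\kappa .$$

(ii) *If some estimator is efficient at $g$, then $\kappa\to0$.*

Normal errors must be excluded, since least squares is then efficient for every design.

**Corollary 1** (Huber's condition). *For any sequence of designs, the following are equivalent.*

(a) *$h\to0$.*

(b) *There is one estimator of $\boldsymbol\beta$ that is efficient for every sequence of contrasts, at every $g$ with $I_g<\infty$ and $E\varepsilon^4<\infty$.*

(c) *For some non-normal $g$ with $I_g<\infty$, every sequence of contrasts has an estimator that is efficient at $g$.*

For balanced designs, meaning $h=O(p/n)$, the condition is exactly $p/n\to0$.

### 2.2. Errors without moments

For Cauchy errors, least squares is no longer a usable starting point. We replace it by a robust fit to differences of observations. Differencing makes the errors symmetric, a device used for instance by Honoré and Powell (1994). We also add band-limited noise to the differences, so that the law of the fit depends on $\phi$ only through its restriction to $[-1,1]$.

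Take $\delta=h\log n$. Transform the covariates so that $\sum_j\mathbf x_j=\mathbf 0$ and $\sum_j\mathbf x_j\mathbf x_j'=\mathbf I$, and put $\tilde{\mathbf x}_j=(n^{-1/2},\mathbf x_j')'$. Choose disjoint pairs of indices $(j_l,k_l)$, let $\mathcal J$ be the set of unpaired indices, and write $\mathbf z_l=\mathbf x_{j_l}-\mathbf x_{k_l}$. We require
$$\sum_l\mathbf z_l\mathbf z_l'\succeq\frac1{8K}\mathbf I,\qquad \sum_{j\notin\mathcal J}\tilde{\mathbf x}_j\tilde{\mathbf x}_j'\preceq\frac8K\mathbf I. \tag{2.4}$$
Lemma A.3 shows that such pairs exist. They depend only on the design. Let $\mathbf b$ be the shortest vector supported on $\mathcal J$ with $\mathbf{Hb}=\mathbf a$.

Generate independent variables $U_l$ with characteristic function $(1-|t|)_+$. Write $[x]_c=\max\{-c,\min(x,c)\}$. Let $\tilde{\boldsymbol\beta}$ be the Huber regression estimator, with score $[\,\cdot\,]_2$, for the responses $y_{j_l}-y_{k_l}+U_l$ and the covariates $\mathbf z_l$. If there are several minimizers, take the one nearest to the least squares solution. Put
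$$\tilde\theta=\sum_ja_j\mathbf x_j'\tilde{\boldsymbol\beta},\qquad r_j=y_j-\mathbf x_j'\tilde{\boldsymbol\beta},\qquad \hat M(t)=\frac1N\sum_{j\in\mathcal J}e^{\mathrm itr_j}.$$

Let $\mathcal Q$ be the closed convex set of even functions $q\in L^2[-3,3]$ with $q\ge1/K$ and $\int q\le1-1/K$. Let $P_q$ be the law with density $q$ on $(-3,3)$ and with the remaining mass divided equally between $\pm3$. Define
$$\Phi_j(t;q)=E\cos(t\,\mathbf x_j'\tilde{\boldsymbol\beta}),$$
where the Huber fit is computed from independent responses with law $P_q$. Put $\bar\Phi=\max(1/2,\ N^{-1}\sum_{j\in\mathcal J}\Phi_j)$.

Starting from $q_0\equiv1/12$, let $q_{s+1}$ be the $L^2$ projection onto $\mathcal Q$ of $\Gamma q_s$, where
$$\Gamma q(x)=\frac1\pi\int_0^1(1-t)\cos(tx)\,\frac{|\hat M(t)|^2}{\bar\Phi(t;q)^2}\,dt. \tag{2.5}$$
Finally, set $\hat\phi(t)=\hat M(t)/\bar\Phi(t;q_S)$ and $\hat m_j(t)=\hat\phi(t)\Phi_j(t;q_S)$.

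**Theorem 3** (Efficiency without moments). *Suppose that $h\log n\to0$. For every $g$ with $I_g<\infty$ and every sequence of contrasts, the estimator (2.1) with these ingredients satisfies (2.3), uniformly in $\boldsymbol\mu$.*

Here $\hat\theta$ is linear in $\mathbf a$, so it comes from a single estimator of $\boldsymbol\beta$.

**Theorem 4** (The logarithm is needed). *Let $\eta_n\to0$ and $\eta_n\log n\to\infty$. There exist designs with $h\le\eta_n$ for large $n$, contrasts, and a symmetric density $g$ with $I_g\le1$, such that every estimator, even one that uses $g$, satisfies*
$$\inf_{\boldsymbol\mu\in V}P(|\hat\theta-\theta|\le C)\to0\quad\text{for every }C>0 .$$

We leave open the boundary case $h\asymp1/\log n$, and whether fewer than four moments suffice in Corollary 1. We do not treat nonlinear regression functions.

### 2.3. Model selection

Now let the number of candidate covariates be unrestricted. Let $\mathcal S$ index those with nonzero coefficients, and partition $\boldsymbol\beta=(\boldsymbol\beta_1',\mathbf 0')'$ accordingly. Let $\mathbf G$ be the empirical covariance matrix of these covariates, with divisor $n$, and let $h_{\mathcal S}$ be the largest leverage in the true submodel. Given a selector $\hat{\mathcal S}$, apply our estimator to the selected columns and set the other coefficients to zero.

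**Corollary 2** (Oracle property). *Suppose that $P(\hat{\mathcal S}=\mathcal S)\to1$, that $\mathbf G$ is nonsingular, and that $I_g<\infty$. Assume one of the following: $h_{\mathcal S}\to0$, $E\varepsilon^4<\infty$, and the estimator of Corollary 1 is used; or $h_{\mathcal S}\log n\to0$ and the estimator of Theorem 3 is used. Then*

(i) *Sparsity: $P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1$; and*

(ii) *Asymptotic normality: for every sequence of unit vectors $\mathbf e$,*
$$\sqrt n\,\mathbf e'\mathbf G^{1/2}(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_1)\xrightarrow{\mathcal D}\mathcal N(0,1/I_g).$$

## 3. Numerical Implementation

Although the weights in (2.1) have both signs, no nonconvex problem has to be solved.

A literal evaluation of (2.2) branches at each step. To avoid this, replace $c_{jk}$ in the definition of $\Pi_j$ by zero when $|c_{jk}|<1/n$. Otherwise, round it toward zero to a signed power of $1-1/n$. The recursion then visits only $O(K^2n\log^2n)$ frequencies, so the estimator takes polynomially many arithmetic operations and elementary function evaluations. Theorem 1 holds for this version too, as we check at the end of its proof.

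The estimator of Section 2.2 uses convex Huber fits and expectations under known laws. In practice these expectations would be simulated. Theorem 3 concerns their exact values.

The tuning sequences were chosen to keep the proofs simple, and we make no claim about performance in small samples.

## 4. Examples

### 4.1. Failure of oracle maximum likelihood

Take $g(x)=\exp(x-e^x)$, for which $I_g=1$ and $\mathrm{Var}\,\varepsilon=\pi^2/6$. Consider a one-way layout in which half the observations lie in groups of size $m$ and half in groups of size $2m$, where $m\to\infty$. Then $h=1/m$ and $p=3n/(4m)$. Let $a_j=n^{-1/2}$ on the first half and $a_j=-n^{-1/2}$ on the second.

In a group of size $m$, the error of the maximum likelihood estimator with known $g$ is the logarithm of an average of $m$ standard exponential variables. Its mean is $-1/(2m)+O(m^{-2})$ and its variance is $1/m+O(m^{-2})$. The resulting estimator of $\theta$ therefore has variance tending to one and bias
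$$-\frac{\sqrt n}{8m}\{1+o(1)\}=-\frac{p}{6\sqrt n}\{1+o(1)\}.$$
It is efficient only if $p=o(\sqrt n)$. Least squares is unbiased, but has variance $\pi^2/6$. The estimator of Theorem 1 has limit $\mathcal N(0,1)$ however slowly $m$ grows, and it does not use $g$.

### 4.2. Nonpolynomial dimensionality

Suppose there are $d$ centered, uniformly bounded covariates, of which $s$ are active. Assume $E\varepsilon^4<\infty$ and the restricted eigenvalue condition of Bickel, Ritov, and Tsybakov (2009), with a constant bounded away from zero. Symmetrization gives $\|\sum_j\mathbf x_j\varepsilon_j\|_\infty=O_p(\sqrt{n\log d})$. Their argument then shows that the LASSO with penalty level $\lambda\gg\sqrt{(\log d)/n}$ has Euclidean error $O_p(\lambda\sqrt s)$.

Thresholding at a level $\nu$ with $\lambda\sqrt s\ll\nu\ll\min_{k\in\mathcal S}|\beta_k|$ is thus a consistent selector. For signals bounded away from zero, Corollary 2 gives exact oracle efficiency when $s\log d=o(n)$ and $h_{\mathcal S}\to0$.

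## Appendix. Conditions and Proofs of Theorems

### A.1. Regularity conditions

(i) *Conditions on the design.*

$(A_1)$ $p/n\to0$ and $\kappa\to0$.

$(A_2)$ $h\log n\to0$.

(ii) *Conditions on the error distribution.*

$(C_1)$ The density $g$ is absolutely continuous and $I_g=\int_{g>0}\dot g^2/g<\infty$.

$(C_2)$ $E\varepsilon^4<\infty$.

Theorem 1 uses $(A_1)$, $(C_1)$, and $(C_2)$. Theorem 2 uses $(C_1)$. Theorem 3 uses $(A_2)$ and $(C_1)$. Under $(C_1)$, $E\ell(\varepsilon)=0$, and $E\dot u(\varepsilon)=E\{u(\varepsilon)\ell(\varepsilon)\}$ for every bounded smooth $u$ with bounded derivative.

### A.2. Proofs of Theorems

The letters $c$ and $C$ denote positive constants that may depend on $g$. We use three standard tools. The first two are in Boucheron, Lugosi, and Massart (2013).

*Efron–Stein inequality.* If $F$ is a function of independent variables and $F_k$ does not involve the $k$th, then $\mathrm{Var}\,F\le\sum_kE|F-F_k|^2$.

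*Gaussian inequalities.* An $L$-Lipschitz real function $F$ of a standard normal vector satisfies $\mathrm{Var}\,F\le E\|\nabla F\|^2$ and $P(|F-EF|\ge u)\le2e^{-u^2/(2L^2)}$.

*Matrix Freedman inequality* (a consequence of Tropp (2011, Theorem 1.2)). Let $\mathbf Y_l$ be adapted positive semidefinite matrices of order at most $n$, with $\|\mathbf Y_l\|\le R$ and $\sum_lE_{l-1}\mathbf Y_l\preceq2\mathbf I$. For $0<u\le1$,
$$P\Big(\Big\|\sum_l(\mathbf Y_l-E_{l-1}\mathbf Y_l)\Big\|\ge u\Big)\le2n\,e^{-u^2/(6R)}. \tag{A.1}$$

Call a sequence *negligible* if its product with every fixed power of $K$ tends to zero in probability. Positive powers of $\delta$ and of $1/n$ are negligible. So is the maximum, over the $K^2$ frequencies, of variables whose absolute means are uniformly negligible.

**Lemma A.1.** *Assume $(C_1)$, $\kappa\to0$, $N\ge n/2$, $\|\mathbf b-\mathbf a\|\to0$, and $\tilde\theta-\theta=O_p(K^C)$. Suppose that $N^{-1}\sum_{j\in\mathcal J}|r_j-\varepsilon_j|$ and*
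$$\max_l\Big|Z(t_l)-\sum_jb_je^{\mathrm it_l\varepsilon_j}+\mathrm it_l\phi(t_l)(\tilde\theta-\theta)\Big| \tag{A.2}$$
*are negligible. Then (2.3) holds.*

**Proof.** The vector $\boldsymbol\omega=(\boldsymbol\Omega+K^{-1}\mathbf I)^{-1}\boldsymbol\gamma$ minimizes
$$\mathrm{Var}\{\ell(\varepsilon)-\mathbf w'\mathbf f(\varepsilon)\}+\|\mathbf w\|^2/K$$
over $\mathbf w$. Trigonometric polynomials with real frequencies are dense in $L^2(g)$, by the uniqueness of Fourier transforms. Rounding the frequencies of a fixed such polynomial to the grid $\{t_l\}$ changes it by $o(1)$ in $L^2(g)$ and keeps its coefficients bounded. Hence the minimum tends to zero. In particular,
$$\mathrm{Var}(\ell-\boldsymbol\omega'\mathbf f)\to0,\qquad \boldsymbol\omega'\boldsymbol\gamma=\mathrm{Cov}(\boldsymbol\omega'\mathbf f,\ell)\to I_g .$$

The entries of $\mathbf f$, $\mathbf f\mathbf f'$, and $\dot{\mathbf f}$ have bounds and Lipschitz constants that are polynomial in $K$, and $\boldsymbol\gamma=E\dot{\mathbf f}(\varepsilon)$. Thus $\hat{\boldsymbol\Omega}-\boldsymbol\Omega$ and $\hat{\boldsymbol\gamma}-\boldsymbol\gamma$ are negligible. Both regularized inverses have norm at most $K$. Therefore $\hat{\boldsymbol\omega}-\boldsymbol\omega$ is negligible, and $\hat I\to I_g$ in probability.

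The entries of $\boldsymbol\gamma$ are the real and imaginary parts of $\mathrm it_l\phi(t_l)$. So (A.2) gives
$$\hat I(\hat\theta-\theta)=\hat{\boldsymbol\omega}'(\hat{\boldsymbol\gamma}-\boldsymbol\gamma)(\tilde\theta-\theta)+\hat{\boldsymbol\omega}'\sum_jb_j\mathbf f(\varepsilon_j)+o_p(1).$$
The first term is negligible. Since $\sum_jb_j=0$, the sum in the second term has mean zero and norm $O_p(K)$. We may therefore replace $\hat{\boldsymbol\omega}$ by $\boldsymbol\omega$, then $\boldsymbol\omega'\mathbf f$ by $\ell$, and then $\mathbf b$ by $\mathbf a$, each at a cost of $o_p(1)$.

Finally, $a_j^2\le h_j$ because $\mathbf a$ is a unit vector in $V$. Thus $\max_ja_j^4\le\kappa\to0$, and Lindeberg's theorem applies. ∎

**Lemma A.2.** *Assume $E\varepsilon=0$ and $(C_2)$. Let $\mathbf B$ be a real $n\times n$ matrix with rows $\mathbf B_j$ and operator norm at most 2, and put $\mathbf w=\mathbf B\boldsymbol\varepsilon$. Let $u$ and $\chi$ be complex functions with $|u|\le1$, $\chi(0)=\dot\chi(0)=0$, and $|\ddot\chi|\le1$. For real numbers $\alpha_j$,*
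$$\mathrm{Var}\sum_j\alpha_ju(\varepsilon_j)\chi(w_j)\le CQ,\qquad Q=\sum_j\alpha_j^2\|\mathbf B_j\|^2 .$$

**Proof.** Let $F$ be the sum, and put $w_j^k=w_j-B_{jk}\varepsilon_k$. Define
$$F_k=\sum_{j\ne k}\alpha_ju(\varepsilon_j)\chi(w_j^k),\qquad A_k^0=\sum_{j\ne k}\alpha_ju(\varepsilon_j)B_{jk}\dot\chi(w_j^k),\qquad s_k=\sum_j|\alpha_j|B_{jk}^2 .$$
Neither $F_k$ nor $A_k^0$ involves $\varepsilon_k$. By Taylor's formula,
$$|F-F_k|\le|\alpha_k|w_k^2+|\varepsilon_kA_k^0|+\varepsilon_k^2s_k. \tag{A.3}$$

For the first term, $Ew_k^4\le C\|\mathbf B_k\|^4\le C\|\mathbf B_k\|^2$. For the third, the Cauchy–Schwarz inequality and $\sum_jB_{jk}^2\le4$ give $\sum_ks_k^2\le4Q$.

For the second, let $A_k$ be $A_k^0$ with $w_j$ in place of $w_j^k$, so that $|A_k-A_k^0|\le|\varepsilon_k|s_k$. The off-diagonal part of $\mathbf B$ has norm at most 4, and $|\dot\chi(w)|\le|w|$. Hence
$$\sum_kE|A_k|^2\le16\sum_j\alpha_j^2Ew_j^2\le CQ .$$
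By independence, $\sum_kE|\varepsilon_kA_k^0|^2=E\varepsilon^2\sum_kE|A_k^0|^2\le CQ$. Square (A.3), sum over $k$, and apply the Efron–Stein inequality. ∎

**Proof of Theorem 1.** The error $\hat\theta-\theta$ does not depend on $\boldsymbol\mu$, and it is unchanged when a constant is added to all the errors. We may thus assume $E\varepsilon=0$. Write $\sigma^2=E\varepsilon^2$ and $\Delta_j=r_j-\varepsilon_j$.

*Step 1: the design.* Markov's inequality gives $n-N\le n\sqrt\delta$ and $\sum_{j\notin\mathcal J}a_j^2\le\sqrt\delta$. Since $\sum_ja_j=0$, it follows that $(\sum_{j\in\mathcal J}a_j)^2\le n\delta$. For large $n$ and $j\in\mathcal J$, therefore,
$$\|\mathbf b\|\le1,\qquad\|\mathbf b-\mathbf a\|^2\le3\sqrt\delta,\qquad v_j:=\sum_kc_{jk}^2=\frac{h_j}{1-h_j}\le2\sqrt\delta .$$
The matrices that map $\boldsymbol\varepsilon$ to $(r_j)$ and to $(\Delta_j)$, with zero rows off $\mathcal J$, have norm at most 2. Also, $E\Delta_j^2=\sigma^2v_j$ and $\tilde\theta-\theta=\mathbf a'\boldsymbol\varepsilon=O_p(1)$. By Lemma A.1, it remains to show that (A.2) is negligible.

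*Step 2: fluctuations.* Let $0<|t|\le K$. Put $\xi_j=e^{\mathrm it\varepsilon_j}-\phi(t)$ and $\chi_t(w)=(e^{\mathrm itw}-1-\mathrm itw)/t^2$. Then
$$\sum_jb_je^{\mathrm itr_j}=\sum_jb_je^{\mathrm it\varepsilon_j}+\mathrm it\phi(t)\sum_jb_j\Delta_j+\mathrm it\sum_jb_j\xi_j\Delta_j+t^2\sum_jb_je^{\mathrm it\varepsilon_j}\chi_t(\Delta_j).$$
The first three terms have mean zero. In the third, the summands $b_jc_{jk}\xi_j\varepsilon_k$ are orthogonal across unordered pairs $\{j,k\}$, so its variance is at most $2\sigma^2t^2\sum_jb_j^2v_j$. By Lemma A.2, the fourth has variance at most $Ct^4\sum_jb_j^2v_j$.

Let $b_j^*=b_j/(1-h_j)$ on $\mathcal J$ and $b_j^*=0$ elsewhere. Since $(\mathbf I-\mathbf H)\mathbf a=\mathbf 0$,
$$\sum_jb_j\Delta_j+\mathbf a'\boldsymbol\varepsilon=(\mathbf b^*-\mathbf a)'(\mathbf I-\mathbf H)\boldsymbol\varepsilon-(\mathbf b-\mathbf a)'\boldsymbol\varepsilon ,$$
which has variance $O(\sqrt\delta)$. Thus (A.2) would be negligible if $\hat m_j$ were replaced by the true mean $m_j=\phi\,\Pi_j\phi$.

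*Step 3: the contraction.* We have $\hat M(t)=1+t^2N^{-1}\sum_{j\in\mathcal J}\chi_t(r_j)$ and $E\hat M=\phi\,\bar\Pi\phi$. Lemma A.2 gives
$$E|\hat M(t)-E\hat M(t)|\le Ct^2n^{-1/2}.$$
Define
$$\epsilon_s=\sup_{0<|t|\le K}t^{-2}E|\phi_s(t)-\phi(t)| .$$
Then $\epsilon_0\le\sigma^2/2$, and $\phi_s(0)=1$ for all $s$. All factors in $\Pi_j\phi_s$ and $\Pi_j\phi$ lie in the unit disc, and $|c_{jk}|\le1$. For $|t|\le K$, telescoping the products yields
$$E|\Pi_j\phi_s(t)-\Pi_j\phi(t)|\le v_jt^2\epsilon_s,\qquad|1-\Pi_j\phi(t)|\le\sigma^2t^2v_j/2 .$$
Consequently,
$$E\big|\phi_s(t)\{1-\Pi_j\phi_s(t)\}-\phi(t)\{1-\Pi_j\phi(t)\}\big|\le CK^2\sqrt\delta\,t^2\epsilon_s. \tag{A.4}$$
Now $\phi=E\hat M+\phi(1-\bar\Pi\phi)$, and $\mathcal P$ is nonexpansive and fixes $\phi(t)$. Hence
$$\epsilon_{s+1}\le Cn^{-1/2}+CK^2\sqrt\delta\,\epsilon_s .$$
The coefficient of $\epsilon_s$ is eventually below $1/e$, so $\epsilon_S\le Cn^{-1/2}$.

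*Step 4: the centering.* Since $\sum_jb_j=0$,
$$\sum_jb_j(\hat m_j-m_j)=-\sum_jb_j\big\{\phi_S(1-\Pi_j\phi_S)-\phi(1-\Pi_j\phi)\big\}.$$
By (A.4) and $\sum_j|b_j|\le\sqrt n$, its absolute mean is at most $CK^4\sqrt\delta$ for $|t|\le K$. This is negligible, and the theorem follows.

For the rounded coefficients $\tilde c_{jk}$ of Section 3, the bound $|\dot\phi(t)|\le\sigma^2|t|$ gives
$$\sum_k|\phi(c_{jk}t)-\phi(\tilde c_{jk}t)|\le2\sigma^2t^2/n .$$
This adds $O(1/n)$ to the recursion for $\epsilon_s$ and $O(K^2n^{-1/2})$ to Step 4. As $|\tilde c_{jk}|\le|c_{jk}|$, the rest is unchanged. ∎

**Proof of Theorem 2.** We combine a second-order score, as in Bhattacharyya (1946), with the integration by parts behind the van Trees inequality (Gill and Levit (1995)).

*Step 1: a test function.* There is a smooth, compactly supported function $\zeta$ with
$$E\zeta(\varepsilon)=0,\qquad c_0:=E(\zeta\ell^2-\dot\zeta\ell)(\varepsilon)\ne0 .$$
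Otherwise, the second functional of $\zeta$ would be a constant multiple $\lambda$ of the first. Then $\ddot g=\ell^2g-\lambda g$ in the sense of distributions. The right side is integrable, so $\dot g$ has an absolutely continuous version, and $\log g$ has second derivative $-\lambda$ on each component of $\{g>0\}$. By continuity of $g$, no component can have a finite endpoint. Thus $g$ would be normal.

Put $W=\sum_ja_j\ell(\varepsilon_j)$ and
$$D=\sum_ja_jh_j(\zeta\ell-\dot\zeta)(\varepsilon_j)+\sum_{j\ne k}a_jH_{jk}\zeta(\varepsilon_j)\ell(\varepsilon_k).$$
The summands of the first sum are centered. Those of the second are orthogonal to all functions of a single error, and to one another across unordered pairs. Since $\sum_kH_{jk}^2=h_j$,
$$EW^2=I_g,\qquad E(WD)=c_0\kappa,\qquad ED^2\le C_0\kappa, \tag{A.5}$$
where $C_0$ depends only on $g$.

*Step 2: two identities.* Give $\boldsymbol\mu$ the prior $\mathcal N(\mathbf 0,\tau^2\mathbf H)$, and let $T=\hat\theta-\mathbf a'\boldsymbol\mu$. Let $u$ and $F$ be bounded smooth functions with bounded derivatives, and let $\mathbf v\in V$. Integrate by parts in $\boldsymbol\mu$ along $\mathbf v$, holding $\mathbf y$ and any randomization fixed. This gives
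$$E\Big[u(T)\Big\{F(\boldsymbol\varepsilon)\sum_kv_k\ell(\varepsilon_k)-\partial_{\mathbf v}F(\boldsymbol\varepsilon)\Big\}\Big]=\mathbf a'\mathbf v\,E\{\dot u(T)F(\boldsymbol\varepsilon)\}+\tau^{-2}E\{u(T)F(\boldsymbol\varepsilon)\mathbf v'\boldsymbol\mu\}.$$
First take $F=1$ and $\mathbf v=\mathbf a$. Then take $F=\zeta(\varepsilon_j)$, let $\mathbf v$ be $a_j$ times the $j$th column of $\mathbf H$, and sum over $j$. We obtain
$$E\{u(T)W\}=E\dot u(T)+R_1,\qquad E\{u(T)D\}=E\Big\{\dot u(T)\sum_ja_j^2\zeta(\varepsilon_j)\Big\}+R_2, \tag{A.6}$$
where $|R_1|+|R_2|\le C\sqrt n\,\{Eu^2(T)\}^{1/2}/\tau$.

*Step 3: part (i).* Suppose the maximal risk $\mathcal R$ is finite. By truncation, (A.6) extends to $u(x)=x$. For any real $s$, it follows that $E\{T(W-sD)\}\to1$ as $\tau\to\infty$. Take $s=c_0/C_0$. The Cauchy–Schwarz inequality and (A.5) give $1\le\mathcal R\,(I_g-c_0^2\kappa/C_0)$. This proves (i) with $c_g=c_0^2/(C_0I_g^2)$.

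*Step 4: part (ii).* Take $\tau=n$. Efficiency is uniform in $\boldsymbol\mu$, so under the prior $T$ converges in law to $T_\infty\sim\mathcal N(0,1/I_g)$. Let $u_M(x)=M\tanh(I_gx/M)$. By (A.6),
$$E\{W-u_M(T)\}^2\to\pi_M:=I_g-2E\dot u_M(T_\infty)+Eu_M^2(T_\infty),$$
and $\pi_M\to0$ as $M\to\infty$. The variable $\sum_ja_j^2\zeta(\varepsilon_j)$ is centered and bounded by $\|\zeta\|_\infty$. Write
$$c_0\kappa=E[\{W-u_M(T)\}D]+E\{u_M(T)D\}.$$
Since $\kappa\le1$, (A.5) and (A.6) yield
$$\limsup_n|c_0|\kappa\le(C_0\pi_M)^{1/2}+\|\zeta\|_\infty E|\dot u_M(T_\infty)-I_g| .$$
Let $M\to\infty$. ∎

**Proof of Corollary 1.** Assume (a). Since $\kappa\le h$ and $p/n\le h$, we may take $\delta=2h$ in Theorem 1. Then $\mathcal J$ contains all indices, $\mathbf b=\mathbf a$, and $\hat\theta$ is linear in $\mathbf a$. It therefore defines one estimator of $\boldsymbol\beta$, which proves (b). Clearly (b) implies (c).

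Assume (c). Choose $j$ with $h_j=h$, and let $\mathbf a$ be the centered and normalized $j$th column of $\mathbf H$. Then $a_j^2=h-1/n$, so $\kappa\ge h(h-1/n)$. Theorem 2 gives (a). ∎

**Lemma A.3.** *Under $(A_2)$, pairs satisfying (2.4) exist for large $n$.*

**Proof.** All matrices to which we apply (A.1) have norm at most $4h$. For $u\ge c/K^2$, its right side is eventually below $n^{-4}$, since $K^4h\log n\to0$.

Put each index in a set $A$ independently with probability $1/K$. By (A.1), with probability tending to one,
$$\frac1{2K}\mathbf I\preceq\sum_{j\in A}\tilde{\mathbf x}_j\tilde{\mathbf x}_j'\preceq\frac2K\mathbf I .$$
Fix such a set $A=\{j_1,\dots,j_m\}$. The first diagonal entry shows that $m\le2n/K$.

Choose $k_1,\dots,k_m$ successively, uniformly without replacement from the complement of $A$. At least $n/2$ indices are available at each draw, so
$$\sum_lE_{l-1}\tilde{\mathbf x}_{k_l}\tilde{\mathbf x}_{k_l}'\preceq(4/K)\mathbf I .$$
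By (A.1), the second inequality in (2.4) holds with probability tending to one.

Let $\boldsymbol\nu_l=E_{l-1}\mathbf x_{k_l}$. The $\mathbf x_j$ sum to zero, and any sum of at most $2m$ of them has squared norm at most $2m$. Thus $\|\boldsymbol\nu_l\|^2\le8m/n^2$, and
$$\sum_lE_{l-1}\mathbf z_l\mathbf z_l'\succeq\sum_l\big(\tfrac12\mathbf x_{j_l}\mathbf x_{j_l}'-\boldsymbol\nu_l\boldsymbol\nu_l'\big)\succeq\Big(\frac1{4K}-\frac{32}{K^2}\Big)\mathbf I .$$
The left side is also at most $(12/K)\mathbf I$. Applying (A.1) with $u=1/(16K)$ gives the first inequality in (2.4), with probability tending to one. ∎

**Lemma A.4.** *Assume $(A_2)$ and (2.4), and let $m$ be the number of pairs. For large $n$, there is an odd $12K^2$-Lipschitz map $\mathbf d$ on $[-3,3]^m$ with the following property. Let $q\in\mathcal Q$, and let $e_l$ be independent with $[e_l]_3\sim P_q$. With probability at least $1-n^{-3}$, the Huber fit of the $e_l$ on the $\mathbf z_l$ is unique and equals $\mathbf d([e_1]_3,\dots,[e_m]_3)$.*

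**Proof.** Define a modified score
$$\psi(e,u)=\big[e-[u]_1\big]_2-(u-[u]_1).$$
It is odd in $(e,u)$, is 1-Lipschitz in $e$, and depends on $e$ only through $[e]_3$. It is nonincreasing in $u$, and it equals $e-u$ when $|e|\le1$.

Let $\mathcal E$ be the symmetric set of vectors $\mathbf e\in[-3,3]^m$ for which
$$\sum_{|e_l|\le1}\mathbf z_l\mathbf z_l'\succeq(8K^2)^{-1}\mathbf I .$$
Since $P(|e_l|\le1)\ge2/K$, (2.4) and (A.1) show that $\mathcal E$ has probability at least $1-n^{-4}$.

For $\mathbf e\in\mathcal E$, the map $\mathbf d\mapsto-\sum_l\mathbf z_l\psi(e_l,\mathbf z_l'\mathbf d)$ is the gradient of a strongly convex function with modulus $(8K^2)^{-1}$. It has a unique zero $\mathbf d(\mathbf e)$, which is odd in $\mathbf e$. As $\sum_l\mathbf z_l\mathbf z_l'\preceq2\mathbf I$, changing $\mathbf e$ to $\bar{\mathbf e}$ changes this gradient by at most $\sqrt2\|\mathbf e-\bar{\mathbf e}\|$. Hence $\mathbf d$ is $12K^2$-Lipschitz on $\mathcal E$. Extend it to the cube with the same constant by Kirszbraun's theorem, and take the odd part of the extension.

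The quantile function of $P_q$ is $K$-Lipschitz. Thus $\mathbf d$ can be represented as a function of a standard normal vector with Lipschitz constant $L=12K^3$. It has mean zero by symmetry. Gaussian concentration gives
$$P\big(\max_l|\mathbf z_l'\mathbf d|\ge1\big)\le2n\exp\{-1/(8hL^2)\}\le n^{-4}.$$
Off this event and on $\mathcal E$, the modified scores at $\mathbf d$ equal the Huber scores, and the convex Huber criterion is strongly convex near $\mathbf d$. So $\mathbf d$ is its unique minimizer. ∎

**Proof of Theorem 3.** The construction is equivariant in $\boldsymbol\beta$. Changing $\beta_0$ leaves $|\hat M|$ unchanged and applies one common orthogonal matrix to $\mathbf f(r_j)$, $\dot{\mathbf f}(r_j)$, and $\mathbf Z$. It therefore does not affect $\hat\theta$, and we may take $\boldsymbol\mu=\mathbf 0$.

By (2.4), $N\ge(1-8/K)n$ and $\|\mathbf b\|^2\le(1-8/K)^{-1}$. Since $\mathbf{Hb}=\mathbf a$, we have $\sum_jb_j=0$ and $\|\mathbf b-\mathbf a\|^2=\|\mathbf b\|^2-1\to0$.

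The errors $\varepsilon_{j_l}-\varepsilon_{k_l}+U_l$ have the even density
$$q^*(x)=\frac1\pi\int_0^1(1-t)\cos(tx)|\phi(t)|^2\,dt .$$
It is continuous, and it is positive everywhere because $U_l$ has an almost everywhere positive density. Its restriction to $[-3,3]$, also written $q^*$, belongs to $\mathcal Q$ for large $n$.

With $\mathbf d$ from Lemma A.4, put $\Delta_j=\mathbf x_j'\mathbf d$ and $\Phi_j^\circ(t;q)=E_q\cos(t\Delta_j)$. Then $|\Phi_j-\Phi_j^\circ|\le2n^{-3}$, uniformly in $j$, $t$, and $q$. With probability tending to one,
$$r_j=\varepsilon_j-\Delta_j\quad(j\in\mathcal J),\qquad \tilde\theta-\theta=\mathbf a'\boldsymbol\Delta=\mathbf b'\boldsymbol\Delta .$$
We may work with these expressions throughout. The vector $\boldsymbol\Delta$ is symmetric and is independent of $(\varepsilon_j)_{j\in\mathcal J}$.

*Step 1: variance bounds.* Under each $P_q$, the vector $\boldsymbol\Delta$ is an $L$-Lipschitz function of a standard normal vector, with $L=12K^3$. For every real vector $\boldsymbol\alpha$, the Gaussian variance inequality gives
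$$E\Delta_j^2\le L^2h,\qquad E(\boldsymbol\alpha'\boldsymbol\Delta)^2\le L^2\|\boldsymbol\alpha\|^2,\qquad\mathrm{Var}\sum_j\alpha_je^{-\mathrm it\Delta_j}\le t^2L^2\|\boldsymbol\alpha\|^2, \tag{A.7}$$
$$\mathrm{Var}\sum_j\alpha_j(e^{-\mathrm it\Delta_j}+\mathrm it\Delta_j)\le t^2L^2\sum_j\alpha_j^2E|e^{-\mathrm it\Delta_j}-1|^2\le t^4L^4h\|\boldsymbol\alpha\|^2. \tag{A.8}$$
By (A.7), all the hypotheses of Lemma A.1 other than (A.2) hold.

*Step 2: dependence on $q$.* Let $q,\bar q\in\mathcal Q$. Along the segment joining them, the score of one observation has variance at most
$$K\|\bar q-q\|_2^2+K\Big\{\int(\bar q-q)\Big\}^2\le7K\|\bar q-q\|_2^2 .$$
The derivative of $E\sum_j\alpha_j\cos(t\Delta_j)$ along the segment is the covariance of this sum with the total score. The sum is the real part of the variable in (A.8). For $|t|\le K$, the Cauchy–Schwarz inequality therefore gives
$$\Big|\sum_j\alpha_j\{\Phi_j^\circ(t;\bar q)-\Phi_j^\circ(t;q)\}\Big|\le K^C\sqrt{nh}\,\|\boldsymbol\alpha\|\,\|\bar q-q\|_2. \tag{A.9}$$

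*Step 3: the contraction.* Let $|t|\le K$ and $\xi_j=e^{\mathrm it\varepsilon_j}-\phi(t)$. Then
$$\hat M(t)=\frac1N\sum_{j\in\mathcal J}\xi_je^{-\mathrm it\Delta_j}+\frac{\phi(t)}N\sum_{j\in\mathcal J}e^{-\mathrm it\Delta_j}.$$
The first term is centered, with variance at most $1/N$. By (A.7), $\Phi_j^\circ\ge1-t^2L^2h/2$, so the truncation at $1/2$ in $\bar\Phi$ is eventually inactive. Using (A.7) again, together with the symmetry of $\boldsymbol\Delta$, we get
$$E|\hat M(t)-\phi(t)\bar\Phi(t;q^*)|\le K^Cn^{-1/2}. \tag{A.10}$$
Hence $E\|\Gamma q^*-q^*\|_2\le K^Cn^{-1/2}$.

Since $|\hat M|\le1$, (A.9) with $\alpha_j=1/N$ on $\mathcal J$ gives
$$\|\Gamma q-\Gamma q^*\|_2\le K^C\sqrt h\,\|q-q^*\|_2+Cn^{-3}\qquad(q\in\mathcal Q).$$
The factor $K^C\sqrt h$ tends to zero, the projection onto $\mathcal Q$ is nonexpansive, and $\|q_0-q^*\|_2$ is bounded. Iterating $S$ times, and then using (A.9) and (A.10), we find
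$$\|q_S-q^*\|_2+\max_l|\hat\phi(t_l)-\phi(t_l)|=O_p(K^Cn^{-1/2}). \tag{A.11}$$

*Step 4: the expansion.* Put $m_j=\phi\,\Phi_j^\circ(\cdot\,;q^*)$. Since $\sum_jb_j=0$,
$$\sum_jb_j(\hat m_j-m_j)=\hat\phi\sum_jb_j\{\Phi_j(\cdot\,;q_S)-\Phi_j^\circ(\cdot\,;q^*)\}+(\hat\phi-\phi)\sum_jb_j\{\Phi_j^\circ(\cdot\,;q^*)-1\}.$$
Here $|\hat\phi|\le2$. By (A.7), (A.9), and (A.11), the right side is $O_p(K^C\sqrt h)$, uniformly over the $t_l$. It is thus negligible.

Finally,
$$\sum_jb_je^{\mathrm itr_j}=\sum_jb_je^{\mathrm it\varepsilon_j}-\mathrm it\phi(t)\,\mathbf b'\boldsymbol\Delta+\sum_jb_j\xi_j(e^{-\mathrm it\Delta_j}-1)+\phi(t)\sum_jb_j(e^{-\mathrm it\Delta_j}+\mathrm it\Delta_j).$$
The third term is centered, with variance at most $t^2L^2h\|\mathbf b\|^2$. The fourth has mean $\sum_jb_jm_j(t)$, and its variance is negligible by (A.8). Thus (A.2) is negligible, and Lemma A.1 applies. ∎

**Proof of Theorem 4.** Let $m=m_n=\lceil1/\eta_n\rceil$, so that $m=o(\log n)$. Let $\Lambda\ge1$ be an integer-valued variable with
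$$P(\Lambda\ge k)=\sup_{n\ge k}n^{-1/(2m_n)}.$$
The right side decreases to zero, so this defines a distribution. Let $\varepsilon$ be $\mathcal N(0,\Lambda^2)$ given $\Lambda$. Its density is symmetric, and convexity of Fisher information gives $I_g\le E\Lambda^{-2}\le1$.

Take a one-way layout with $J=2\lfloor n/(2m)\rfloor-2$ groups of size $m$, and one further group containing the remaining observations. Then $h=1/m\le\eta_n$. Let $a_j=(mJ)^{-1/2}$ on half of the first $J$ groups, $a_j=-(mJ)^{-1/2}$ on the other half, and $a_j=0$ on the last group.

A given group of size $m$ has all its scales $\Lambda_j\ge n$ with probability at least $n^{-1/2}$. Since $J/\sqrt n\to\infty$, such a group exists with probability tending to one.

Give the group means independent $\mathcal N(0,n^2)$ priors, and reveal the scales. The means are then independent and normal a posteriori. If a group as above exists, its mean has posterior variance at least $n^2/(m+1)$. The posterior variance of $\theta$ is then at least
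$$\frac mJ\cdot\frac{n^2}{m+1}\ge\frac n2 ,$$
so every interval of length $2C$ has posterior probability $O(n^{-1/2})$. The prior average of $P(|\hat\theta-\theta|\le C)$ therefore tends to zero, and so does the infimum. ∎

**Proof of Corollary 2.** On the event $\hat{\mathcal S}=\mathcal S$, we have $\hat{\boldsymbol\beta}_2=\mathbf 0$, and $\hat{\boldsymbol\beta}_1$ equals the estimator computed in the true submodel. Let $\mathbf X_1$ be the centered matrix of active covariates. The vector $\mathbf a=n^{-1/2}\mathbf X_1\mathbf G^{-1/2}\mathbf e$ defines a contrast in that submodel, with $\theta=\sqrt n\,\mathbf e'\mathbf G^{1/2}\boldsymbol\beta_1$. Apply Corollary 1 or Theorem 3. ∎
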